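# Differentially Private Attention with Relative Spectral Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention is the central operation of large language models (LLMs), and its input is often sensitive. Gao, Song, Yang and Zhou compute it privately by releasing a multiplicative approximation, in the Loewner order, of the logit matrix $A=XX^\top$. After exponentiating the entries, they retain only an additive guarantee. We ask whether the multiplicative guarantee survives the exponential.

In this work, we show that it does, with no assumption on conditioning, and we find the exact price. For $n$ tokens and logits in $[-r,r]$, the worst-case factor by which the relative error grows equals the largest zero of the $n$-th Charlier polynomial with parameter $r$. This zero lies between $n-1+r$ and $(\sqrt{n-1}+\sqrt r)^2$. For the normalized kernel, which governs tokens of equal length, the factor is $\Theta(n)$ with no bound on the logits. Finally, for small relative sensitivity $\Delta$ and failure probability $\delta$, the optimal relative error of an $(\epsilon,\delta)$-private release of the attention kernel is $\Theta((n+r)\Delta\log(1/\delta)/\epsilon)$, and Gaussian sampling attains it.

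## 1 INTRODUCTION

Transformers [VSP+17] compare every pair of input tokens through an attention matrix. Since this matrix is computed directly from user data, one would like to release it with differential privacy (DP).

Gao, Song, Yang and Zhou [GSYZ23] do this in two stages. First, they draw $k$ Gaussian vectors with covariance $A=XX^\top$. The empirical covariance $B$ is private and satisfies $(1-\rho)A\preceq B\preceq(1+\rho)A$ with high probability. Second, they apply $f\in\{\exp,\cosh\}$ to every entry and normalize the rows. For logits bounded by $r<0.1$, they prove an entrywise error of $O(r)$.

The first guarantee is of a much stronger kind than the second. A Loewner approximation preserves every eigenvalue, the inverse and all Schur complements up to the same factor. An additive approximation says nothing about directions in which the matrix is small, and $f(A)$ has extremely small eigenvalues when the tokens are clustered. This suggests the following question.

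*Is $f(B)$ a Loewner approximation of $f(A)$, however ill-conditioned $A$ is? If so, how much accuracy is lost, and could another private algorithm lose less?*

A term-by-term argument does not answer this. The $j$-th Hadamard power multiplies the relative error by $j$, and $f$ contains arbitrarily high powers.

### 1.1 Key Definitions

We measure relative error in the Thompson metric.

**Definition 1.1 (Relative error).** For positive semidefinite (PSD) matrices $A,B$, let
$$\mathsf d(A,B):=\inf\{\theta\ge0: e^{-\theta}A\preceq B\preceq e^{\theta}A\}.$$

**Definition 1.2 (Kernels and attention).** Let $\mathcal P_n(r)$ be the set of real PSD $n\times n$ matrices with entries in $[-r,r]$. A *kernel* $\mathsf K$ is one of the entrywise maps $\exp$ and $\cosh$, or the normalized kernel
$$\mathsf G(A)_{i,j}:=\exp(A_{i,j}-A_{i,i}/2-A_{j,j}/2).$$
Its attention matrix is $\mathsf D(A)^{-1}\mathsf K(A)$, where $\mathsf D(A):=\operatorname{diag}(\mathsf K(A)\mathbf 1_n)$. The eigenvalues of the attention matrix are denoted by $\mu_1(A)\ge\dots\ge\mu_n(A)$.

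Note that $\mathsf G(XX^\top)$ is the Gaussian kernel matrix of the rows of $X$. When the rows have equal length, $\mathsf G$ and $\exp$ give the same attention matrix.

**Definition 1.3 (Amplification constant).** For $f(z)=\sum_j a_jz^j$ with $a_j\ge0$, let
$$\Lambda_n(f,r):=\max_{p\ne0,\ \deg p<n}\ \frac{\sum_j j\,a_jr^jp(j)^2}{\sum_j a_jr^jp(j)^2},$$
where $p$ ranges over real polynomials.

This is the largest zero of the $n$-th orthogonal polynomial for the weights $a_jr^j$. For $f=\exp$, the weights are Poisson and the polynomial is the Charlier polynomial.

**Definition 1.4 (Adjacency and privacy).** Matrices $A,A'\succ0$ are *$\Delta$-adjacent* if $\|A^{1/2}(A')^{-1}A^{1/2}-I\|_F\le\Delta$, and the same holds with $A,A'$ exchanged. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP on a set $\mathcal S$ if
$$\Pr[\mathcal A(A)\in\mathcal O]\le e^\epsilon\Pr[\mathcal A(A')\in\mathcal O]+\delta$$
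for all $\Delta$-adjacent $A,A'\in\mathcal S$ and all events $\mathcal O$.

This is the sensitivity condition on which the privacy proof of [GSYZ23] rests. Their $(\alpha,\eta)$-good, $\beta$-close datasets satisfy it with $\Delta=2\alpha\beta\sqrt n/\eta$.

### 1.2 Our Result

**Theorem 1.5 (Main result, informal version of Theorems 4.1 and 4.2).** *Let $f\in\{\exp,\cosh\}$.*

- *The Lipschitz constant of $A\mapsto f(A)$ on $\mathcal P_n(r)$, in the metric $\mathsf d$, is exactly $\Lambda_n(f,r)=\Theta(n+r)$.*
- *The Lipschitz constant of $\mathsf G$ on the whole PSD cone is $\Theta(n)$.*
- *For small $\Delta$ and $\delta$, the least relative error with which an $(\epsilon,\delta)$-DP algorithm can release $f(A)$, with probability $1-\delta$, is $\Theta((n+r)\Delta\log(1/\delta)/\epsilon)$. For $\mathsf G$, the term $r$ disappears. Gaussian sampling attains these bounds, and it preserves every eigenvalue of the attention matrix to the same relative accuracy.*

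The third statement does not follow from the first. Take $r=O(1)$. The logit matrix has relative error about $\sqrt{n/k}$, so the worst-case constant would call for $k\approx n^3$ samples. We show that $k\approx n^2\log n$ samples suffice. Up to the logarithm, this is the number that [GSYZ23] already draw.

The lower bound concerns algorithms that protect all $\Delta$-adjacent inputs. Its hard inputs are ill-conditioned, and we do not claim optimality for fixed data parameters $(\alpha,\beta,\eta)$.

**Roadmap.** Section 2 reviews earlier work, and Section 3 collects known tools. Section 4 states the main theorems and derives them from the lemmas of Section 5. Section 6 concludes. The lemmas are proved in the appendix.

## 2 RELATED WORK

### 2.1 Attention and Kernel Approximation

Fast attention algorithms usually have additive error, measured entrywise [AS23] or in operator norm [ZHDK23]. The passage from a Loewner bound on logits to an entrywise bound on attention is due to [DMS23]. Loewner approximations of kernel matrices are standard for random features, where the points stay fixed and a ridge is added [AKM+17]. Here the points move and there is no ridge. We borrow the leverage function from that literature. Its connection with growth bounds for sparse exponential sums appears in [EMM20].

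### 2.2 Differential Privacy

That a Gaussian sketch can be private was discovered in [BBDS12]. The version we use, and its privacy proof, are from [AKT+22]. Private kernel sums and cross-attention are studied in [BLM+24, LSSZ24], with errors that include an additive term. We leave the mechanism of [AKT+22, GSYZ23] unchanged. Our contributions are its accuracy after the nonlinearity and the matching lower bound.

### 2.3 Entrywise Positivity Preservers

Our first theorem reduces to finding the least $\lambda$ for which $\lambda f(z)-zf'(z)$, applied entrywise, maps $\mathcal P_n(r)$ to PSD matrices. Sharp thresholds for one negative coefficient are due to [BGKP16, KT21]. Like those papers, we use the induction of FitzGerald and Horn [FH77]. Bouthat and Guillot [BG26] recently gave a Hankel characterization of preservers for positive entries, with sharp thresholds for pairs of series whose coefficient ratios are monotone. For *positive* logits, our constant should be regarded as an instance of their work.

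Logits have both signs, and the formula of Definition 1.3 can then fail. For $f(z)=1+z^2+bz^{101}$ we have $\Lambda_2(f,r)\to2$ as $b\downarrow0$. Yet for two opposite tokens, the test vector $(1,-1)$ sees only $z^{101}$ and forces the constant to be at least $101$.

For signed entries, the best earlier bound we know follows from [BGKP16, Theorem 1.3]. For $f=\exp$ it is at least $n\sum_{i=1}^n\binom ni r^i/i!$, which is $e^{\Omega(\sqrt{n})}$ for fixed $r$. We obtain the exact, linear value.

## 3 PRELIMINARY

Section 3.1 fixes notation, and Section 3.2 states the results that we quote.

### 3.1 Notations

Scalar functions act entrywise, and $\circ$ is the Hadamard product. Powers such as $A^{1/2}$ and $W^s$ are ordinary matrix powers. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the spectral, Frobenius and largest-entry norms. The letters $C,c,C_0,C_1,\dots$ denote positive absolute constants. Outside Appendix B we assume $n\ge2$.

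### 3.2 Previous Tools

**Lemma 3.1 (Wronskian criterion, [Kar68, Chapter 2]).** *Let $\mathcal I$ be an interval, and let $H$ be smooth and symmetric on $\mathcal I\times\mathcal I$. Suppose that*
$$\tau_m(x,y):=\det\big(\partial_x^i\partial_y^jH(x,y)\big)_{0\le i,j<m}>0$$
*for all $x,y\in\mathcal I$ and $m\le n$. Then $H$ is strictly totally positive of order $n$. In particular, $(H(x_i,x_j))_{i,j\le n}\succeq0$ for all $x_1,\dots,x_n\in\mathcal I$.*

**Lemma 3.2 (Turán–Nazarov inequality, [Naz93]).** *There is $C_0\ge1$ with the following property. Let $q(y)=\sum_{j=1}^nv_je^{\mathrm i\omega_jy}$ with real $\omega_j$, and let $E$ be a subset of positive measure of an interval $\mathcal I$. Then*
$$\sup_{\mathcal I}|q|\le(C_0|\mathcal I|/|E|)^{n-1}\sup_E|q|.$$

**Theorem 3.3 (Privacy of Gaussian sampling, [AKT+22, Theorem 5.1], [GSYZ23]).** *Let $\epsilon,\delta\in(0,0.1)$ and*
$$\Delta\le\min\Big\{\frac{\epsilon}{\sqrt{8k\log(1/\delta)}},\ \frac{\epsilon}{8\log(1/\delta)}\Big\}.$$
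*Releasing $\frac1k\sum_{i=1}^k g_ig_i^\top$, for independent $g_i\sim\mathcal N(0,A)$, is $(\epsilon,\delta)$-DP.*

**Lemma 3.4 (Wishart concentration, [Ver18, Chapter 4], [Wai19, Chapter 2]).** *Let $W=\frac1k\sum_{i=1}^kh_ih_i^\top$ for independent $h_i\sim\mathcal N(0,I_n)$.*

- **Part 1.** *If $L>0$ and $k\ge n+L$, then $\|W-I\|\le C_1\sqrt{(n+L)/k}$ with probability at least $1-2e^{-L}$.*
- **Part 2.** *If $M$ is symmetric and $4|t|\,\|M\|_F\le k$, then $\mathbb E\,e^{t\operatorname{tr}(M(W-I))}\le e^{2t^2\|M\|_F^2/k}$.*

## 4 MAIN RESULT

We begin with the deterministic statement. The proofs in this section use the lemmas stated in Section 5.

**Theorem 4.1 (Exact amplification).** *Let $f\in\{\exp,\cosh\}$ and $r>0$.*

- **Part 1.** *For all $A,B\in\mathcal P_n(r)$,*
$$\mathsf d(f(A),f(B))\le\Lambda_n(f,r)\cdot\mathsf d(A,B),$$
*and no smaller constant has this property.*
- **Part 2.** *We have $n-1+r\le\Lambda_n(\exp,r)\le(\sqrt{n-1}+\sqrt r)^2$. For both functions, $(n+r)/3\le\Lambda_n(f,r)\le4(n+r)$.*
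- **Part 3.** *For all $A,B\succeq0$, we have $\mathsf d(\mathsf G(A),\mathsf G(B))\le Cn\cdot\mathsf d(A,B)$. No factor below $(n-1)/2$ can replace $Cn$.*
- **Part 4.** *For $A,B\succ0$, the quantity $\max_j|\log(\mu_j(A)/\mu_j(B))|$ is at most $(\Lambda_n(f,r)+r)\,\mathsf d(A,B)$ in the setting of Part 1. It is at most $Cn\,\mathsf d(A,B)$ in the setting of Part 3.*

*Proof.* **Proof of Part 1.** Write $\Lambda=\Lambda_n(f,r)$. For $s\in(0,1]$, Theorem 5.1 gives
$$\frac{d}{ds}\big(s^{-\Lambda}f(sA)\big)=s^{-\Lambda-1}\big((sA)\circ f'(sA)-\Lambda f(sA)\big)\preceq0 .$$
If $\theta=\mathsf d(A,B)<\infty$, then
$$f(A)\preceq e^{\Lambda\theta}f(e^{-\theta}A)\preceq e^{\Lambda\theta}f(B),$$
where the first step uses this monotonicity and the second uses Fact A.1. The reverse comparison is symmetric.

For sharpness, apply Part 1 of Lemma 5.4 with $\eta=0$ and with $r/t$ in place of $r$. Every valid constant is then at least $\Lambda_n(f,r/t)$. Let $t\downarrow1$ and use continuity in $r$.

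**Proof of Part 2.** The bounds for $\exp$ follow from Lemma B.2. For $\cosh$, note that
$$\cosh(A)=\frac14\begin{bmatrix}I&I\end{bmatrix}\exp\Big(\begin{bmatrix}A&-A\\-A&A\end{bmatrix}\Big)\begin{bmatrix}I\\ I\end{bmatrix}.$$
Part 1 therefore gives $\Lambda_n(\cosh,r)\le\Lambda_{2n}(\exp,r)\le4(n+r)$.

In Definition 1.3, the choice $p(j)=\prod_{i=0}^{n-2}(j-2i)$ gives $\Lambda_n(\cosh,r)\ge2(n-1)$. The choice $p=1$ gives $\Lambda_n(\cosh,r)\ge r\tanh r\ge r-1$. Averaging these with weights $2/3$ and $1/3$ gives at least $(n+r)/3$.

**Proof of Part 3.** First let $A,B\succ0$. Put $W=A^{-1/2}BA^{-1/2}$ and $A_s=A^{1/2}W^sA^{1/2}$, so that $\mathsf d(A_s,A_{s'})=|s-s'|\,\mathsf d(A,B)$. By Lemma 5.2, Part 1 of Theorem 5.3 applies at every $A_s$ with the same $\nu=O(n)$. Divide $[0,1]$ into short intervals and use the triangle inequality.

For singular inputs, add $\eta I$ to both, which does not increase $\mathsf d$, and let $\eta\downarrow0$. The lower bound is Part 2 of Lemma 5.4.

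**Proof of Part 4.** Combine Parts 1 and 3 with Lemma 5.5 and Fact A.2. ∎

We now turn to the algorithm of [GSYZ23], which we also allow to use the normalized kernel.

> **Algorithm 1.** Private attention by Gaussian sampling. Input: $A\succ0$, $k$, and a kernel $\mathsf K$.
>
> 1. Draw $W$ as in Lemma 3.4.
> 2. Set $B\leftarrow A^{1/2}WA^{1/2}$.
> 3. Return $\mathsf K(B)$ and $\mathsf D(B)^{-1}\mathsf K(B)$.

**Theorem 4.2 (Optimal private release).** *Assume the following.*

- **Requirement 1.** *Either $\mathsf K\in\{\exp,\cosh\}$, $\mathcal S=\{A\in\mathcal P_n(r):A\succ0\}$ and $N=n+r$, or $\mathsf K=\mathsf G$, $\mathcal S=\{A:A\succ0\}$ and $N=n$.*
- **Requirement 2.** *$\epsilon\in(0,0.1)$ and $0<\delta\le\min\{1/n,\epsilon^4\}$.*
- **Requirement 3.** *$\sigma:=\Delta\log(1/\delta)/\epsilon$ satisfies $0<\sigma\le c/N$.*

*Run Algorithm 1 with $k=\lfloor\log(1/\delta)/(8\sigma^2)\rfloor$.*

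- **Part 1.** *The algorithm is $(\epsilon,\delta)$-DP on $\mathcal S$.*
- **Part 2.** *For every $A\in\mathcal S$, with probability at least $1-\delta$,*
$$\mathsf d(\mathsf K(A),\mathsf K(B))\le CN\sigma\qquad\text{and}\qquad\max_j\Big|\log\frac{\mu_j(B)}{\mu_j(A)}\Big|\le CN\sigma .$$
- **Part 3.** *Suppose that an $(\epsilon,\delta)$-DP algorithm on $\mathcal S$ outputs $\widehat K$ with $\mathsf d(\widehat K,\mathsf K(A))\le\kappa$, with probability at least $1-\delta$ on every input. Then $\kappa\ge N\sigma/100$. If it only has to output all $\mu_j(A)$ within a factor $e^{\kappa}$, then $\kappa\ge n\sigma/100$.*

*Proof.* **Proof of Part 1.** We have $k\le\epsilon^2/(8\Delta^2\log(1/\delta))$ and $\sigma\le1/8$, so Theorem 3.3 applies. The output is a function of $B$.

**Proof of Part 2.** Theorem 5.3 applies with $\nu=O(N)$. For $\exp$ and $\cosh$ this follows from Theorem 4.1 on $\mathcal P_n(2r)$, and for $\mathsf G$ from Lemma 5.2.

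Take $\gamma=\delta/2$, so that $L=\log(4n/\delta)\le3\log(1/\delta)$ and $\sqrt{L/k}\le7\sigma$. For small $c$, the condition on $k$ in Theorem 5.3 holds. This proves the first bound with probability $1-\delta/2$.

For the second bound we use Lemma 5.5. Let $\mathsf K\in\{\exp,\cosh\}$. Each $B_{i,j}-A_{i,j}$ equals $\operatorname{tr}(M(W-I))$ for a symmetric $M$ with $\|M\|_F\le r$. Apply Part 2 of Lemma 3.4 with $t=\pm\sqrt{Lk}/r$ and take a union bound. This gives $\|A-B\|_\infty\le5r\sqrt{L/k}$, except with probability $2n^2e^{-3L}\le\delta/2$.

If $\mathsf K=\mathsf G$, Part 1 of Lemma 3.4 gives $\mathsf d(A,B)\log n=O(n\sqrt{L/k})$, except with probability $\delta/2$.

**Proof of Part 3.** Let $m=\lfloor\log(1/\delta)/(2\epsilon)\rfloor$ and $t=(1+\Delta)^m$. Then $\sigma/8\le\log t\le\sigma/2$, so $t\le3/2$.

Take $u$ and a small $\eta>0$ from Lemma 5.4, with $r/2$ in place of $r$ (any $r$ will do for $\mathsf G$). Define
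$$A_i=(1+\Delta)^iuu^\top+\eta I\in\mathcal S,\qquad 0\le i\le m .$$
Consecutive matrices commute and differ in one eigenvalue, by a factor of at most $1+\Delta$. Hence they are $\Delta$-adjacent.

Suppose that no output is accurate for both $A_0$ and $A_m$. The set of outputs accurate for $A_0$ then has probability at least $1-\delta$ on $A_0$, and at most $\delta$ on $A_m$. Thus
$$1-\delta\le e^{m\epsilon}(\delta+\delta/\epsilon)\le2\sqrt\delta/\epsilon\le2\epsilon,$$
where the first step applies privacy $m$ times, the second uses $e^{m\epsilon}\le\delta^{-1/2}$, and the third uses Requirement 2. This is a contradiction, so the two correct answers are within distance $2\kappa$.

Now let $\zeta\downarrow0$ in Lemma 5.4. For $\exp$ and $\cosh$ we get $2\kappa\ge\Lambda_n(f,r/2)\log t\ge N\sigma/48$. For $\mathsf G$, and for the eigenvalues, we get $2\kappa\ge\frac{n-1}2\log t\ge n\sigma/32$. ∎

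## 5 TECHNIQUE OVERVIEW

All our bounds come from understanding one perturbation, the rescaling $A\mapsto tA$. For $\exp$ and $\cosh$, it is the worst perturbation, because these maps preserve the Loewner order. For all three kernels, a bound at $t=2$ also confines the Gaussian features of the kernel to a ball, and this is what controls random perturbations.

### 5.1 A Sharp Inequality for Rescaling

**Theorem 5.1.** *For $f\in\{\exp,\cosh\}$ and $A\in\mathcal P_n(r)$,*
$$A\circ f'(A)\preceq\Lambda_n(f,r)\,f(A).$$

An induction on $n$ reduces this to rank one. For $\exp$, the Wronskians of $(\lambda-xy)e^{xy}$ turn out to be Charlier polynomials in $\lambda$ with parameter $xy$. Their recurrence has nonnegative coefficients when $xy\le0$, which is why negative logits cost nothing.

The theorem is equivalent, for $f=\exp$, to a sharp Markov inequality in Gaussian space of any dimension. If $g(h)=\sum_{i=1}^nv_ie^{\langle x_i,h\rangle}$ with $\|x_i\|_2^2\le r$, then $\mathbb E\|\nabla g\|_2^2\le\Lambda_n(\exp,r)\,\mathbb E g^2$.

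### 5.2 Removing the Bound on the Logits

**Lemma 5.2.** *For every $A\succeq0$, we have $\mathsf G(2A)\preceq e^{Cn}\mathsf G(A)$.*

A quadratic form in $\mathsf G(A)$ is the Gaussian mean square of a Fourier sum with $n$ terms. We restrict the sum to rays and apply Lemma 3.2, which does not depend on the size of the frequencies.

### 5.3 From Rescaling to General Perturbations

**Theorem 5.3.** *Let $\mathsf K$ be a kernel and $A\succ0$. Let $\nu\ge n$ satisfy $2^n\mathsf K(2A)\preceq e^\nu\mathsf K(A)$.*

- **Part 1.** *If $\mathsf d(A,B)\le1/(100\nu)$, then $\mathsf d(\mathsf K(A),\mathsf K(B))\le100\nu\,\mathsf d(A,B)$.*
- **Part 2.** *Let $\gamma\in(0,1)$, $L=\log(2n/\gamma)$ and $k\ge C\nu^2L$. With probability at least $1-\gamma$, the matrix $B$ of Algorithm 1 satisfies $\mathsf d(\mathsf K(A),\mathsf K(B))\le C\nu\sqrt{L/k}$.*

We write $\mathsf K(B)$ as a reweighting of the features of $\mathsf K(A)$ by a likelihood ratio. To first order, each feature sees only one linear functional of $W-I$. This replaces the spectral norm $\sqrt{n/k}$ by $\sqrt{L/k}$.

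### 5.4 Hard Instances and the Attention Spectrum

The extremal inputs are collinear tokens that nearly coincide. This is the flat limit of kernel matrices; see [BU21].

**Lemma 5.4.** *Let $t>1$ and $r,\zeta>0$. Write $A=uu^\top+\eta I$ and $A'=tuu^\top+\eta I$. Each statement below holds for some $u$ with $uu^\top\in\mathcal P_n(r)$.*

- **Part 1.** *Given $f\in\{\exp,\cosh\}$, we have $\mathsf d(f(A),f(A'))\ge(\Lambda_n(f,r)-\zeta)\log t$ for all small $\eta\ge0$.*
- **Part 2.** *Given a kernel $\mathsf K$, both $\mathsf d(\mathsf K(A),\mathsf K(A'))$ and $\max_j\log(\mu_j(A')/\mu_j(A))$ are at least $(\frac{n-1}2-\zeta)\log t$ for all small $\eta>0$.*

**Lemma 5.5.** *For $A,B\succ0$,*
$$\max_j\Big|\log\frac{\mu_j(A)}{\mu_j(B)}\Big|\le\mathsf d(\mathsf K(A),\mathsf K(B))+\begin{cases}\|A-B\|_\infty,&\mathsf K\in\{\exp,\cosh\},\\ \mathsf d(A,B)\log n,&\mathsf K=\mathsf G.\end{cases}$$

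## 6 CONCLUSION

A relative approximation of the logits gives a relative approximation of the attention kernel and of the whole attention spectrum. The loss is linear in the number of tokens and independent of conditioning. Under relative sensitivity, Gaussian sampling is an optimal way to obtain this guarantee privately.

Two questions remain. We do not know the exact Lipschitz constant of $\mathsf G$. Also, our privacy bounds match at failure probability $\delta$, and we have not determined the logarithmic factors at constant failure probability.

# Appendix

**Roadmap.** Section A records basic algebra and proves Lemma 5.5. Sections B, C, D and E prove Theorem 5.1, Lemma 5.2, Theorem 5.3 and Lemma 5.4, respectively.

## A PRELIMINARY

### A.1 Basic Algebra

**Fact A.1.** *If $0\preceq A\preceq B$, then $f(A)\preceq f(B)$ for $f\in\{\exp,\cosh\}$. If $A\succ0$, then $\mathsf K(A)\succ0$ for all three kernels.*

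*Proof.* By the Schur product theorem,
$$B^{\circ j}-A^{\circ j}=(B-A)\circ\sum_{i<j}B^{\circ i}\circ A^{\circ(j-1-i)}\succeq0.$$
For the second claim, $\exp(A)\succeq A$ and $\cosh(A)\succeq A\circ A/2$. The matrix $\mathsf G(A)$ is a positive diagonal rescaling of $\exp(A)$. ∎

**Fact A.2.** *For $A,B\in\mathcal P_n(r)$, we have $\|A-B\|_\infty\le r\,\mathsf d(A,B)$.*

*Proof.* With $\theta=\mathsf d(A,B)$, we have $\pm(A-B)\preceq\tanh(\theta/2)(A+B)$. Testing on $e_i\pm e_j$ gives $|A_{i,j}-B_{i,j}|\le2r\tanh(\theta/2)\le r\theta$. ∎

### A.2 Error Control for the Spectrum

*Proof of Lemma 5.5.* The numbers $\mu_j(A)$ are the min-max values of $v^\top\mathsf K(A)v/v^\top\mathsf D(A)v$. So it suffices to bound $|\log(\mathsf D(A)_{i,i}/\mathsf D(B)_{i,i})|$. For $\exp$ and $\cosh$, this is at most $\|A-B\|_\infty$, because $\log f$ is $1$-Lipschitz.

For $\mathsf G$, fix $i$. Put $q_j=\frac12(e_i-e_j)^\top A(e_i-e_j)$ and $Z(t)=\sum_je^{-tq_j}$. Since $q_i=0$, we have $Z\ge1$. With $\theta=\mathsf d(A,B)$, we have $\mathsf D(A)_{i,i}=Z(1)$ and $Z(e^\theta)\le\mathsf D(B)_{i,i}\le Z(e^{-\theta})$. Let $\pi_j=e^{-tq_j}/Z(t)$. Then
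$$0\le-\frac{d\log Z}{d\log t}=\sum_j\pi_j\log\frac1{\pi_j}-\log Z\le\log n .$$
Integrating in $\log t$ proves the claim. ∎

## B THE RESCALING INEQUALITY

Section B.1 gives the induction step. Sections B.2 and B.3 prove Theorem 5.1 for $\exp$ and $\cosh$. We say that $g$ *preserves* $\mathcal P_n(r)$ if $g(A)\succeq0$ for all $A\in\mathcal P_n(r)$. By continuity, it suffices to show that $\lambda f(z)-zf'(z)$ preserves $\mathcal P_n(r)$ for every $\lambda>\Lambda_n(f,r)$.

### B.1 Reduction to Rank One

**Lemma B.1 (The argument of [FH77]).** *Let $n\ge2$ and $g\in C^1[-r,r]$. Assume the following.*

- **Requirement 1.** *$g(uu^\top)\succeq0$ for all $u\in[-\sqrt r,\sqrt r]^n$.*
- **Requirement 2.** *$g'$ preserves $\mathcal P_{n-1}(r)$.*

*Then $g$ preserves $\mathcal P_n(r)$.*

*Proof.* Given $A\in\mathcal P_n(r)$, let $u=Ae_n/\sqrt{A_{n,n}}$, or $u=0$ if $A_{n,n}=0$. The matrix $S=A-uu^\top$ is PSD, and its last row and column vanish. For $t\in[0,1]$, the matrix $uu^\top+tS$ lies between $0$ and $A$, and hence in $\mathcal P_n(r)$. We have
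$$g(A)=g(uu^\top)+\int_0^1S\circ g'(uu^\top+tS)\,dt .$$
The first term is PSD by Requirement 1. The integrand is supported on the leading $(n-1)\times(n-1)$ block. There it is PSD by Requirement 2 and the Schur product theorem. ∎

### B.2 The Exponential Function

Define $Q_0=1$, $Q_1=\lambda-z$ and
$$Q_{m+1}(\lambda;z)=(\lambda-m-z)\,Q_m(\lambda;z)-mz\,Q_{m-1}(\lambda;z).\tag{1}$$
For $z>0$ these are the monic Charlier polynomials, which are orthogonal for the weights $z^j/j!$ [Chi78, Chapter VI].

For $z\ge0$, let $J_m(z)$ be the symmetric tridiagonal matrix, indexed by $0,\dots,m-1$, with $(i,i)$ entry $i+z$ and $(i,i+1)$ entry $\sqrt{(i+1)z}$. By Eq. (1), $Q_m(\lambda;z)=\det(\lambda I-J_m(z))$. Expanding $p$ in the orthonormal Charlier basis in Definition 1.3 gives
$$\Lambda_n:=\Lambda_n(\exp,r)=\lambda_{\max}(J_n(r)).$$

**Lemma B.2.** *We have $n-1+r\le\Lambda_n\le(\sqrt{n-1}+\sqrt r)^2$. For $n\ge2$, we also have $\Lambda_n\ge\Lambda_{n-1}+1$.*

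*Proof.* The lower bound is the last diagonal entry of $J_n(r)$. Next,
$$J_n(r)=(\sqrt rI+T)^\top(\sqrt rI+T),$$
where the only nonzero entries of $T$ are $T_{i,i+1}=\sqrt{i+1}$. Since $\|T\|=\sqrt{n-1}$, the upper bound follows.

Finally, deleting the first row and column of $J_n(r)$ leaves a matrix that dominates $J_{n-1}(r)+I$ entrywise. The top eigenvalue of a nonnegative matrix is monotone in its entries. ∎

**Lemma B.3.** *For $H(x,y)=(\lambda-xy)e^{xy}$ and all real $x,y$,*
$$\tau_m(x,y)=e^{mxy}\,Q_m(\lambda;xy)\prod_{i<m}i! .$$

*Proof.* The determinant $\tau_m$ is $(\prod_{i<m}i!)^2$ times the leading $m\times m$ minor of the Taylor coefficients in $(s,t)$ of
$$H(x+s,y+t)=e^{xy}\cdot e^{sy}e^{xt}\cdot(\lambda-xy-sy-xt-st)e^{st}.$$
The first factor contributes $e^{mxy}$. Multiplication by $e^{sy}$ and $e^{xt}$ acts on the coefficient matrix by unit triangular matrices, and so leaves its leading minors unchanged.

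The last factor has a tridiagonal coefficient matrix. After multiplying row $i$ by $i!$, its entries are $\lambda-i-xy$ at $(i,i)$, $-x$ at $(i,i+1)$, and $-(i+1)y$ at $(i+1,i)$. The leading minors of this matrix satisfy Eq. (1) with $z=xy$. ∎

*Proof of Theorem 5.1 for $\exp$.* Let $g_\lambda(z)=(\lambda-z)e^z$ with $\lambda>\Lambda_n$. We claim that $Q_m(\lambda;z)>0$ for all $m\le n$ and $|z|\le r$.

If $0\le z\le r$, entrywise monotonicity gives $\lambda_{\max}(J_m(z))\le\Lambda_n<\lambda$, and the claim follows.

If $z<0$, we use $\lambda>n-1$. For $m\le n-1$, the coefficient $\lambda-m-z$ in Eq. (1) is positive and $-mz$ is nonnegative. The claim follows by induction on $m$.

Lemmas B.3 and 3.1, on $\mathcal I=[-\sqrt r,\sqrt r]$, now give Requirement 1 of Lemma B.1. This also settles $n=1$. For $n\ge2$, we have $g_\lambda'=g_{\lambda-1}$, and $\lambda-1>\Lambda_{n-1}$ by Lemma B.2. So Requirement 2 holds by induction on $n$. ∎

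### B.3 The Hyperbolic Cosine

Here parity removes the signs, and a Hankel argument in the spirit of [BG26] suffices.

**Lemma B.4.** *Let $g(z)=\sum_jw_jz^j$ be a real entire function. Assume the following.*

- **Requirement 1.** *$g$ is even or odd.*
- **Requirement 2.** *For some real $b$, we have $(b-j)w_j\ge0$ for all $j$.*
- **Requirement 3.** *$\sum_jw_jr^jp(j)^2>0$ for every nonzero $p$ of degree less than $n$.*

*Then $g$ preserves $\mathcal P_n(r)$.*

*Proof.* **Rank one.** Changing the signs of entries of $u$ either leaves $g(uu^\top)$ unchanged or conjugates it by a diagonal sign matrix. By continuity, we may therefore assume $u\in(0,\sqrt r]^n$.

Take $H(x,y)=g(e^{x+y})$ on $\mathcal I=(-\infty,\frac12\log r]$, and put $z=e^{x+y}\in(0,r]$. Let $m\le n$. The quadratic form of the matrix defining $\tau_m$, at the coefficient vector of a nonzero $p$ with $\deg p<m$, is
$$\sum_jw_jz^jp(j)^2\ge(z/r)^b\sum_jw_jr^jp(j)^2>0,$$
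where the first step holds term by term by Requirement 2, and the second is Requirement 3. Hence $\tau_m>0$, and Lemma 3.1 gives $g(uu^\top)\succeq0$. This also settles $n=1$.

**Induction.** Let $n\ge2$. Requirement 3 forces at least two positive coefficients, so $b\ge1$. The derivative $g'$ satisfies Requirement 1, and it satisfies Requirement 2 with $b-1$. For nonzero $p$ with $\deg p<n-1$,
$$\sum_jjw_jr^{j-1}p(j-1)^2\ge\frac1{br}\sum_jw_jr^j\big(j\,p(j-1)\big)^2>0,$$
where the first step uses $j(b-j)w_j\ge0$, and the second is Requirement 3. By induction, $g'$ preserves $\mathcal P_{n-1}(r)$. Lemma B.1 completes the proof. ∎

*Proof of Theorem 5.1 for $\cosh$.* Apply Lemma B.4 to $g(z)=\lambda\cosh z-z\sinh z$, with $w_j=(\lambda-j)a_j$ and $b=\lambda$. Requirement 3 is exactly the condition $\lambda>\Lambda_n(\cosh,r)$. ∎

## C RESCALING THE NORMALIZED KERNEL

*Proof of Lemma 5.2.* Let $x_1,\dots,x_n\in\mathbb R^n$ be the rows of $A^{1/2}$. Fix $v\in\mathbb R^n$, and put $g(h)=\sum_jv_je^{\mathrm i\langle x_j,h\rangle}$. For $h\sim\mathcal N(0,I_n)$,
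$$v^\top\mathsf G(tA)v=\mathbb E|g(\sqrt t\,h)|^2.$$

Write $h=\sqrt n\,Y\omega$, where $\omega$ is a uniform unit vector independent of $Y\ge0$. Condition on $\omega$ and put $q(y)=g(\sqrt n\,y\omega)$. This is a Fourier sum with at most $n$ terms. With $V=\mathbb E|q(Y)|^2$, it suffices to show that $\mathbb E|q(\sqrt2Y)|^2\le e^{Cn}V$.

The density of $Y$ is proportional to $y^{n-1}e^{-ny^2/2}$. This function is at most $e^{-y^2/2}$, so its integral is less than $2$. On $[1,2]$ it is at least $e^{-2n}$. Therefore $\int_1^2|q|^2\le2e^{2n}V$, and $|q|^2\le4e^{2n}V$ on a subset of $[1,2]$ of measure at least $1/2$.

For $y\ge0$, Lemma 3.2 on $\mathcal I=[0,y+2]$ now gives
$$|q(y)|^2\le4\big(2eC_0(y+2)\big)^{2n}V .$$
Finally, $(\sqrt2y+2)^2\le16e^{y^2/4}$ and $\mathbb Ee^{nY^2/4}=2^{n/2}$. Hence
$$\mathbb E|q(\sqrt2Y)|^2\le4(8eC_0)^{2n}2^{n/2}V. \qquad∎$$

## D ANALYSIS OF GAUSSIAN SAMPLING

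Section D.1 expresses a perturbation of the logits as a change of measure. Section D.2 restricts it to a ball. Section D.3 proves Theorem 5.3.

### D.1 Change of Measure

Let $z\in\mathbb C^n$ have density $\pi^{-n}e^{-\|z\|_2^2}$. For $y=A^{1/2}z$, we have $\mathbb Ee^{\pm y_i\pm\bar y_j}=e^{\pm A_{i,j}}$, where the last sign is the product of the first two. Also $\sqrt2\operatorname{Re}y\sim\mathcal N(0,A)$. It follows that
$$\mathsf K(A)=\mathbb E\,\psi(y)\psi(y)^*,$$
where $\psi(y)$ is $e^y$, $\cosh y$ or $e^{\mathrm i\sqrt2\operatorname{Re}y}$ for the three kernels, respectively.

Put $\phi(z)=\mathsf K(A)^{-1/2}\psi(A^{1/2}z)$. Then $\mathbb E\phi\phi^*=I$ and $\mathbb E\|\phi\|_2^2=n$.

For real $W\succ0$, the log-likelihood ratio of $W^{1/2}z$ against $z$ is
$$\ell_W(z)=z^*(I-W^{-1})z-\log\det W .$$
So for $B=A^{1/2}WA^{1/2}$,
$$F(W):=\mathsf K(A)^{-1/2}\mathsf K(B)\mathsf K(A)^{-1/2}=\mathbb E_z\big[e^{\ell_W}\phi\phi^*\big].$$
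Taking $W=2I$, the hypothesis of Theorem 5.3 becomes
$$\mathbb E_z\big[e^{\|z\|_2^2/2}\phi\phi^*\big]\preceq e^\nu I.\tag{2}$$
We will also use that
$$\mathsf d(\mathsf K(A),\mathsf K(B))\le2\|F(W)-I\|\quad\text{whenever }\|F(W)-I\|\le1/2.\tag{3}$$

### D.2 Restriction to a Ball

Let $\Omega=\{z:\|z\|_2^2\le8\nu\}$ and $R(W)=\mathbb E_z[\mathbf 1_\Omega\,(e^{\ell_W}-1)\phi\phi^*]$.

**Lemma D.1.** *Suppose that $\theta=\mathsf d(W,I)\le1/16$.*

- **Part 1.** *$|\ell_W(z)|\le\theta(2\|z\|_2^2+n)$ for all $z$.*
- **Part 2.** *$\|F(W)-I\|\le\|R(W)\|+16\theta$.*

*Proof.* Part 1 follows from $\|I-W^{-1}\|\le e^\theta-1\le2\theta$ and $|\log\det W|\le n\theta$.

For Part 2, let $s=\|z\|_2^2>8\nu$. Then $|\ell_W|\le3\theta s$, and
$$|e^{\ell_W}-1|\le3\theta s\,e^{3s/16}\le16\theta\,e^{3s/8}\le16\theta\,e^{-\nu}e^{s/2},$$
where the first step uses $|e^x-1|\le|x|e^{|x|}$, the second uses $3s/16\le e^{3s/16}$, and the third uses $s>8\nu$. By Eq. (2), the complement of $\Omega$ contributes at most $16\theta$ to $\|F(W)-I\|$. ∎

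### D.3 Proof of Theorem 5.3

**Proof of Part 1.** Let $W=A^{-1/2}BA^{-1/2}$, so that $\theta=\mathsf d(A,B)$. On $\Omega$ we have $|\ell_W|\le17\nu\theta\le1$, and hence $\|R(W)\|\le34\nu\theta$. Lemma D.1 gives $\|F(W)-I\|\le50\nu\theta\le1/2$. Now apply Eq. (3).

**Proof of Part 2.** Let $\xi=\nu\sqrt{L/k}$. The hypothesis on $k$ lets us assume that $\xi$ is below any given absolute constant. Note that $L\ge1$.

Put $E=W-I$ and $\rho=C_1\sqrt{(n+L)/k}\le C_1\xi$. By Lemma 3.4, the event $\mathcal E=\{\|E\|\le\rho\}$ fails with probability at most $\gamma/2$. On $\mathcal E$ we have $\mathsf d(W,I)\le2\rho\le1/16$.

*A single feature.* Fix $z\in\Omega$ and let $M=\operatorname{Re}(zz^*)-I$, so that $\|M\|_F\le9\nu$. On $\mathcal E$,
$$|\ell_W(z)-\operatorname{tr}(ME)|\le2\rho^2\|z\|_2^2+n\rho^2\le17\nu\rho^2\le17C_1^2\xi .$$
The first step uses $I-W^{-1}=E-E^2W^{-1}$ and $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$. The last step uses $(n+L)^2\le4n^2L^2\le kL$.

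Apply Part 2 of Lemma 3.4 with $t=\pm2L/\xi$, which is allowed since $k\ge72^2L$. This gives
$$\mathbb E_W\,e^{2L|\operatorname{tr}(ME)|/\xi}\le2e^{648L}.$$
For $\xi\le1$ we have $|e^x-1|\le|x|e^{|x|}\le\xi e^{2|x|/\xi}$. Combining these bounds,
$$\mathbb E_W\big[\mathbf 1_{\mathcal E}\,|e^{\ell_W(z)}-1|^L\big]\le(C_2\xi)^L\qquad\text{for all }z\in\Omega.\tag{4}$$

*All features together.* For a unit vector $v\in\mathbb C^n$, the function $|v^*\phi|^2$ has mean one and is at most $\|\phi\|_2^2$. Let $v$ be an eigenvector of the Hermitian matrix $R(W)$ for an eigenvalue of largest modulus. Jensen's inequality gives
$$\|R(W)\|^L\le\mathbb E_z\big[\mathbf 1_\Omega\,|e^{\ell_W}-1|^L\,|v^*\phi|^2\big]\le\mathbb E_z\big[\mathbf 1_\Omega\,|e^{\ell_W}-1|^L\,\|\phi\|_2^2\big].$$
The weight $\|\phi\|_2^2$ does not depend on $W$ and has mean $n$. By Fubini's theorem and Eq. (4),
$$\mathbb E_W\big[\mathbf 1_{\mathcal E}\|R(W)\|^L\big]\le n(C_2\xi)^L .$$

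By Markov's inequality, the probability that $\mathcal E$ holds and $\|R(W)\|>eC_2\xi$ is at most $ne^{-L}=\gamma/2$. So with probability at least $1-\gamma$, Lemma D.1 gives
$$\|F(W)-I\|\le(eC_2+32C_1)\xi\le1/2.$$
Eq. (3) completes the proof. ∎

## E HARD INSTANCES

*Proof of Lemma 5.4.* **Proof of Part 1.** Let $p$ attain the maximum in Definition 1.3. For $h>0$, set $u_i=\sqrt r\,e^{-ih}$ for $0\le i<n$. Since $\deg p<n$, there is $v\in\mathbb R^n$ with $\sum_iv_ix^i=p((1-x)/h)$ for all $x$. For every $s>0$,
$$v^\top f(s\,uu^\top)v=\sum_ja_j(sr)^j\,p\Big(\frac{1-e^{-hj}}h\Big)^2\ \xrightarrow{\,h\downarrow0\,}\ \Phi(s):=\sum_ja_j(sr)^jp(j)^2 .$$
The limit holds by dominated convergence, because $0\le(1-e^{-hj})/h\le j$.

The ratio $\Phi(t)/\Phi(1)$ is the mean of $t^j$ under a distribution on $j$ whose mean is $\Lambda_n(f,r)$. By Jensen's inequality, it is at least $t^{\Lambda_n(f,r)}$.

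Fix $h$ so small that $v^\top f(A')v/v^\top f(A)v>t^{\Lambda_n(f,r)-\zeta}$ at $\eta=0$. By continuity, this persists for all small $\eta\ge0$.

**Proof of Part 2.** Let $w=(1,2,\dots,n)^\top$ and $u=\sqrt s\,w$. For $f\in\{\exp,\cosh\}$, the Cauchy–Binet formula gives
$$\det f(s\,ww^\top)=\sum_{j_1<\dots<j_n}\Big(\prod_{l=1}^n a_{j_l}s^{j_l}\Big)\Big(\det\big(w_i^{j_l}\big)_{i,l}\Big)^2 .$$
The lowest-order term comes from a nonzero Vandermonde determinant. It has order $\binom n2$ for $\exp$ and $2\binom n2$ for $\cosh$.

As $s\downarrow0$, the diagonal rescaling that defines $\mathsf G$ tends to $I$, and $\mathsf D$ tends to $nI$ for every kernel. So at $\eta=0$, both ratios
$$\frac{\det\mathsf K(A')}{\det\mathsf K(A)}\qquad\text{and}\qquad\prod_{j=1}^n\frac{\mu_j(A')}{\mu_j(A)}=\frac{\det\mathsf K(A')\,\det\mathsf D(A)}{\det\mathsf K(A)\,\det\mathsf D(A')}$$
converge to a limit that is at least $t^{n(n-1)/2}$.

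The first ratio is at most $e^{n\,\mathsf d(\mathsf K(A),\mathsf K(A'))}$. The second is at most the $n$-th power of its largest factor. Take $s$ small, and then $\eta$ small. ∎
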